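# A Note on the Exact Order of Uniform Closeness of Function Weighted Empirical Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the difference between a weighted empirical process of independent observations and the same process evaluated with time lags. The distribution functions are uniformly Lipschitz and the weights are functions of bounded variation. Given the lags, and bounds on the size and variation of each weight, we determine up to universal constants the largest possible moments and tails of the supremum of this difference. This sharpens an exponential inequality of Zhou to a two-sided one. It also gives necessary and sufficient conditions for uniform closeness to hold over the whole class, both in probability and, for triangular arrays with arbitrary dependence between rows, almost surely. For constant weights the moment bounds are sharp for each choice of distributions whose densities are bounded below on a common interval, with a constant depending on that bound.

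*AMS Subject Classification:* Primary 60E15. Secondary 62G30, 60F15.

*Key Words and Phrases:* Weighted empirical process, oscillation modulus, random intervals, regression.

## 1 Introduction

Changing a regression parameter shifts each residual by an amount that depends on its covariate. To linearize an estimating equation, one must show that these shifts have a uniformly small effect on a centered empirical process. With censored data the weights of that process may also depend on time; see Koul (1991) and Lai and Ying (1988). One is led to bound $\|Z\|=\sup_t|Z(t)|$, where

$$Z(t)=\sum_{i=1}^n f_i(t)\left[I_{[X_i<t]}-U_i(t)-I_{[X_i<t+\xi_i]}+U_i(t+\xi_i)\right],\tag{1}$$

the $X_i$ are independent, and $U_i(t)=P(X_i<t)$ is Lipschitz with constant $C$.

Let $a_i=\|f_i\|$ and $a_*=\max a_i$, and suppose each $f_i$ has total variation at most $K$. Under a side condition on $\epsilon$, Lemma 2 of Zhou [17] gives

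$$P(\|Z\|>\epsilon)\le16\left(\frac{16Kn^2}{\epsilon}+2n\right)\exp\left(\frac{-\epsilon^2}{128(a_*^2+C\sum a_i^2|\xi_i|+\epsilon a_*/24)}\right).$$

It follows that $\|Z\|\to0$ a.s. when $a_*$ and $\sum a_i^2|\xi_i|$ are $o(1/\log n)$.

Sharper results are available in several directions. For uniform observations with equal constant weights and equal lags, the rates are those of the oscillation modulus; see Stute (1982) and Mason, Shorack and Wellner (1983). Local maximal inequalities, such as those of Giné and Koltchinskii (2006) and Baraud (2016), replace $\log n$ by the logarithm of a ratio of envelope to standard deviation. They summarize all the summands by one variance and one envelope. For maxima of coordinate averages, bounds that are sharp in both the Gaussian and Poisson ranges are given by Blanchard and Voráček (2024) and Basu and Kuchibhotla (2025). The decomposition theorems of Bednorz and Martynek (2022) and Talagrand (2021) are two-sided and very general. They leave an optimal decomposition, and the supremum of a positive process, to be found in each application.

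In this note we define two explicit quantities $\Gamma$ and $T(x)$ from the individual lags, sizes and variations. Theorem 2 shows that the worst case of $(E\|Z\|^p)^{1/p}$ has the order of $\Gamma+T(p)$ for every $p\ge1$, and gives matching tail bounds. Thus no bound in terms of these data can be better, apart from universal constants. The answer has features that equal lags do not show. Contributions from different scales of lags add linearly, rather than in squares. There is also a combinatorial term: for unit weights and $C|\xi_i|=2^{-i}$ it gives the order $\log^*n$, the iterated logarithm, where Zhou's inequality gives $\log n$.

Several ingredients come from earlier work. Checking a supremum at the random end points is Zhou's device. The split into a Bernstein part and a positive part follows Talagrand. The function $T$ is close to the functional of Latała (1997), and the function $Q$ below is a weighted form of the $K$-functional used by Montgomery-Smith (1990). Searching one scale after another is familiar from branching random walks and from random covering; see Fan and Kahane (2001).

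## 2 The Lemmas

Fix $C>0$ and numbers $\xi_i\ne0$, $a_i>0$, $K_i\ge0$ for $i=1,\dots,n$. Call $(X_i,f_i)_{i\le n}$ *admissible* if the $X_i$ are independent, each $U_i$ is Lipschitz with constant $C$, and each nonrandom $f_i$ has $\|f_i\|\le a_i$ and total variation at most $K_i$. The letter $L$ denotes a universal constant that may change between occurrences, and $\asymp$ means equality up to such constants.

Put $\delta_i=\min(C|\xi_i|,1/2)$. For a set $S$ of indices let

$$a_S=\max_Sa_i,\qquad\mu_S=\sum_Sa_i\delta_i,\qquad\sigma_S^2=\sum_Sa_i^2\delta_i,\qquad\Lambda_S(\lambda)=\sum_S\log[1+\delta_i(\cosh\lambda a_i-1)],$$

$$T_S(x)=\inf_{\lambda>0}\frac{x+\Lambda_S(\lambda)}{\lambda},\qquad Q_S(x)=\inf_{\tau>0}\Big\{x\tau+\sum_S\delta_i\min(a_i,a_i^2/\tau)\Big\}.$$

All of these vanish for empty $S$. For the full index set we omit the subscript, except that we write $a_*$.

Let $N_m=2^{2^m}$ for $m\ge0$, and define $m(i)$ by $N_{m(i)}\le1/\delta_i<N_{m(i)+1}$. Let

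$$\nu_i=\#\{l:\ a_l\ge a_i/2,\ \delta_l\ge\delta_i\}.$$

Call $i$ *dense* if $\nu_i^4>N_{m(i)}$, and *sparse* otherwise. A sequence $i_1,\dots,i_k$, $k\ge1$, is a *chain* if

$$\min(\nu_{i_{j+1}},\,1/\delta_{i_{j+1}})\ge\delta_{i_j}^{-2}\qquad\text{for all }j<k.$$

With $A_m=\{i\text{ dense}:m(i)=m\}$ and $B_m=\{i:N_m\le K_i/a_i<N_{m+1}\}$, define

$$\Gamma_1=\max_{\text{chains}}\sum_ja_{i_j},\qquad\Gamma_2=\sum_{m\ge0}T_{A_m}(2^m),\qquad\Gamma_3=\sum_{m\ge0}Q_{B_m}(2^m),\qquad\Gamma=\Gamma_1+\Gamma_2+\Gamma_3.\tag{2}$$

Here $\Gamma_1$ measures the nesting of short lags inside longer ones, $\Gamma_2$ the fluctuation among lags of one scale, and $\Gamma_3$ the oscillation of the weights.

Let $I_i$ be the left open, right closed interval with end points $X_i$ and $X_i-\xi_i$. Then $p_i(t)=P(t\in I_i)\le2\delta_i$. After changing the sign of $f_i$ when $\xi_i>0$, the process (1) is the case $S=\{1,\dots,n\}$ of

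$$Z_S(t)=\sum_Sf_i(t)[1_{I_i}(t)-p_i(t)].$$

Suprema may be taken over the rationals and the discontinuities of the $f_i$, so they are measurable. With $H_S=\sum_Sa_i1_{I_i}$ we have

$$\|Z_S\|\le\|H_S\|+2\mu_S.\tag{3}$$

Both $T_S(x)$ and $Q_S(x)$ increase with $S$, $x$ and the $\delta_i$. Replacing $x$ by $cx$, $c\ge1$, multiplies them by at most $c$. For $0\le\delta\le1$ and $y\ge0$,

$$\log[1+\delta(\cosh y-1)]\ge\delta\log\cosh y\ge\tfrac13\delta\min(y,y^2),\tag{4}$$

so $Q_S\le3T_S$. For nonempty $S$ let $\lambda$ solve $\Lambda_S(\lambda)=x$, and put $S'=\{i\in S:\lambda a_i\le1\}$ and $S''=S\setminus S'$. Convexity of $\Lambda_S$ and (4) give

$$x/\lambda\le T_S(x)\le2x/\lambda,\qquad\lambda^2\sigma_{S'}^2+\lambda\mu_{S''}\le3x.\tag{5}$$

Since $\sigma_{S''}^2\le a_S\mu_{S''}$, and since $\cosh y-1\le y^2$ on $[0,1]$, we also have

$$\sigma_S\le L(T_S(1)+a_S),\qquad T_S(x)\le2(\sigma_S\sqrt x+a_Sx).\tag{6}$$

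**Lemma 1** *Let $D$ be the set of sparse indices and $D_0=\{i\in D:a_i\le a_*\nu_i^{-4}\}$. Then:*

*(a) $a_*\le\Gamma_1$ and $\sum_ma_{A_m}\le4\Gamma_1$;*

*(b) $\mu_D\le6a_*$ and $\sum_{D_0}a_i\le6a_*$;*

*(c) for each $k\ge0$, at most $N_k^3$ indices in $D\setminus D_0$ have $\nu_i\le N_k$;*

*(d) $T(1)\le L(\Gamma_1+\Gamma_2)$.*

PROOF: A single index is a chain. If $i\in A_m$, $i'\in A_{m'}$ and $m'\ge m+4$, then

$$\min(\nu_{i'},1/\delta_{i'})>N_{m'-2}\ge N_{m+2}>\delta_i^{-2}.$$

So indices attaining the $a_{A_m}$ form a chain along each residue class of $m$ modulo 4. This proves (a).

Order the class $\{i:2^{-l-1}<a_i/a_*\le2^{-l}\}$ by decreasing $\delta_i$. Its $s$th member has $\nu_i\ge s$. Hence

$$\sum_i\sqrt{a_*a_i}\,\nu_i^{-2}\le a_*\frac{\pi^2}6\sum_{l\ge0}2^{-l/2}\le6a_*.$$

This gives (b), because $\delta_i\le\nu_i^{-4}$ on $D$ and $a_i\le\sqrt{a_*a_i}\,\nu_i^{-2}$ on $D_0$.

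The indices in (c) have $a_i>a_*N_k^{-4}$, so they lie in $4\cdot2^k\le N_k^2$ classes. Each class contributes at most $N_k$ of them.

Finally, $\sigma\le\sum_m\sigma_{A_m}+\sqrt{a_*\mu_D}$, so (d) follows from (6), (a) and (b). ◇

The next lemma treats a single scale. We use Talagrand's inequality in the following form (Klein and Rio, 2005). If $Y_i$ are independent centered processes on a countable set, $|Y_i|\le b$ and $\sup_t\sum EY_i^2(t)\le v$, then for $r>0$

$$P\Big(\|\textstyle\sum Y_i\|>L\big(E\|\sum Y_i\|+\sqrt{vr}+br\big)\Big)\le e^{-r}.\tag{7}$$

Symmetrization, the contraction principles and Dudley's entropy bound are used as in Ledoux and Talagrand (1991).

**Lemma 2** *Let $r\ge1$.*

*(a) If $|S|\le e^{5r}$, then $P(\|Z_S\|>a_S+4\mu_S+10T_S(r))\le e^{-r}$.*

*(b) If $1/\delta_i\le e^{2r}$ and $K_i\le e^{2r}a_i$ on $S$, then $P(\|Z_S\|>L(\sigma_S\sqrt r+a_Sr))\le e^{-r}$.*

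*(c) Under the conditions of (b), $P(\|Z_S\|>a_S+LT_S(r))\le2e^{-r}$.*

PROOF: Assume $S$ is nonempty and let $\Lambda_S(\lambda)=r$.

(a) The maximum of $H_S$ is attained at the right end point $t_j$ of some $I_j$, $j\in S$. Since $e^y-1\le y+2(\cosh y-1)$,

$$1+2\delta(e^y-1)\le e^{2\delta y}[1+\delta(\cosh y-1)]^4.$$

Conditioning on $I_j$ therefore gives $E\exp\{\lambda(H_S(t_j)-a_j)\}\le\exp(2\lambda\mu_S+4r)$. Thus $H_S(t_j)>a_S+2\mu_S+10r/\lambda$ has probability at most $e^{-6r}$. Sum over $j$ and use (3) and (5).

(b) Let $Y(t)=(f_i(t)1_{I_i}(t))_{i\in S}$, and write $|\cdot|$ for Euclidean length. For $t_0<\dots<t_k$,

$$\sum_j|Y(t_j)-Y(t_{j-1})|^2\le\sum_S(K_i+2a_i)^2\le9e^{6r}\sigma_S^2.$$

So the range of $Y$, which contains the origin, is covered by at most $1+9e^{6r}\sigma_S^2/u^2$ balls of radius $u$. Put $\hat\sigma=\sup_t|Y(t)|$ and $\rho=E\|\sum\varepsilon_iY_i\|$, with independent random signs $\varepsilon_i$. Dudley's bound, conditionally on the intervals, gives

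$$\rho\le L\,E\int_0^{\hat\sigma}\sqrt{\log(1+9e^{6r}\sigma_S^2/u^2)}\,du\le L\sqrt r\,(\sigma_S+E\hat\sigma).$$

By symmetrization and contraction, $E\hat\sigma^2\le2\sigma_S^2+8a_S\rho$. Solving for $\rho$ yields $E\|Z_S\|\le2\rho\le L(\sigma_S\sqrt r+a_Sr)$. Now apply (7).

(c) By (5), $\sigma_{S'}\sqrt r+a_{S'}r\le3T_S(r)$ and $\mu_{S''}\le3T_S(r)$. Also

$$|S''|e^{-2r}\le\sum_{S''}\delta_i\le\lambda\mu_{S''}\le3r,$$

so $|S''|\le e^{5r}$. Apply (b) to $S'$ and (a) to $S''$. ◇

The lower bounds use the usual exponential change of measure.

**Lemma 3** *Let $W=\sum_Sa_i\zeta_i$, where the $\zeta_i$ are independent, symmetric and $\{-1,0,1\}$-valued, with $P(\zeta_i\neq0)=d_i>0$. Define $T_S^d$ as $T_S$, with $d_i$ in place of $\delta_i$. Let $x\ge32$.*

*(a) $P(W\ge T_S^d(x)/8-8a_S)\ge e^{-x}$.*

*(b) If $M\ge e^x$ and $P(\max_{g\le M}W_g\le y)\le P(W\le y)^M$ for all $y$, then $E\max_gW_g\ge T_S^d(x)/32-2a_S$.*

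PROOF: Assume $S$ is nonempty. Let $\psi(\lambda)=\log Ee^{\lambda W}$, choose $\lambda>0$ with $\lambda\psi'(\lambda)=x/2$, and put $u=\psi'(\lambda)$. Convexity gives $\psi(\lambda)\le x/2$, so $T_S^d(x)\le3u$. If $u<16a_S$, the threshold in (a) is negative and symmetry suffices.

Otherwise consider the law with density $e^{\lambda W-\psi(\lambda)}$. Under it $W$ has mean $u$. Applying $y\coth y\le1+y$ to each summand bounds its variance by

$$\psi''(\lambda)\le(a_S+1/\lambda)u\le u^2/8.$$

So $u/2\le W\le3u/2$ has probability at least $1/2$ under this law. Consequently $P(W\ge u/2)\ge\frac12e^{-3x/4}\ge e^{-x}$, which proves (a).

For (b) it is enough to consider the maximum $W^*$ of $M$ independent copies of $W$. By symmetry, $EW^*_-\le2^{1-M}EW_-\le\frac12EW^*_+$. By (a), $W^*$ reaches the threshold there with probability at least $1-e^{-1}>1/2$. These two facts give (b). ◇

## 3 The Theorems

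We begin with constant weights. Put $R_0(x)=\Gamma_1+\Gamma_2+T(x)$.

**Theorem 1** *Let $(X_i,f_i)$ be admissible, with $f_i$ constant and $|f_i|=a_i$. Let $x,p\ge1$.*

*(a) $P(\|Z\|>LR_0(x))\le e^{-x}$ and $(E\|Z\|^p)^{1/p}\le LR_0(p)$.*

*(b) Suppose that on some interval $J$ of length $0<|J|\le1/C$, every $X_i$ has density at least $\kappa/|J|$. Then $(E\|Z\|^p)^{1/p}\ge\kappa R_0(p)/L$.*

PROOF OF (a): For later use we prove more. For any admissible weight functions and any set $S$,

$$P(\|Z_S\|>LR_0(x))\le Le^{-x}\quad\text{if}\quad K_i\le a_i\max(N_{m(i)+1},e^{2x})\ \text{ on }S.\tag{8}$$

For constant weights we may take $K_i=0$. The factor $L$ in front of $e^{-x}$ is removed by replacing $x$ with a constant multiple of $x$. The moment bound follows by integration, since $T(x)\le T(p)\max(1,x/p)$.

All index sets below are intersected with $S$. We repeatedly use $\sum_{m:2^m\ge x}e^{-2^m}\le2e^{-x}$.

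Apply Lemma 2(c) with $r=x$ to the union of the $A_m$ with $2^m<x$, and with $r=2^m$ to each remaining $A_m$. By Lemma 1(a), the dense indices contribute at most $LR_0(x)$, outside an event of probability $Le^{-x}$. The set $D_0$ always contributes at most $6a_*$.

For $i\in D\setminus D_0$ we have $2\le\nu_i\le N_{m(i)}^{1/4}$, so $m(i)\ge2$. Let $k(i)$ be the least $k\ge0$ with $\nu_i\le N_k$. Attach to $i$ the nonempty *range* of integers

$$\{k(i),\dots,m(i)-2\}.$$

By Lemma 1(c), at most $e^{5x}$ of these indices have $2^{k(i)}<x$. By Lemma 2(a) and Lemma 1(b), they contribute at most $25a_*+10T(x)$, outside an event of probability $e^{-x}$.

Let $F$ consist of the remaining indices, and let $F_k$ be those members of $F$ whose range contains $k$. Then $F_k$ is empty unless $2^k\ge x$. Moreover $|F_k|\le N_k^3$, and $\delta_i\le N_k^{-4}$ on $F_k$. If six intervals $I_i$, $i\in F_k$, have a common point, then the right end point of one of them lies in five others. This has probability at most

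$$N_k^3\,(2/N_k)^5/5!\le N_k^{-2}\le e^{-2^k}.$$

Outside an event of probability $2e^{-x}$, it happens for no $k$.

In that case fix any $t$, and consider the indices $i\in F$ with $t\in I_i$. No integer belongs to more than five of their ranges. Greedy coloring in order of left end points splits them into five families, each with disjoint ranges.

List one family in increasing order of ranges. If $i'$ comes five places after $i$, then $k(i')\ge m(i)+3$, and hence

$$1/\delta_{i'}\ge\nu_{i'}>N_{m(i)+2}>\delta_i^{-2}.$$

Each family is therefore a union of at most five chains. Thus $\|H_F\|\le25\Gamma_1$. Together with (3) and Lemma 1(b), this proves (8). ◇

PROOF OF (b): First let the $X_i$ be uniform on an interval of length $1/C$. After rescaling, $C=1$ and the interval is $[0,1]$. Let $I_i'$ be independent copies of the $I_i$, and put

$$\zeta_i=1_{I_i}-1_{I_i'},\qquad\tilde Z=\sum a_i\zeta_i,\qquad G=E\|\tilde Z\|.$$

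By symmetry, $\tilde Z$ has the law of the difference of two independent copies of $Z$, whatever the signs of the $f_i$. So it suffices to bound $\tilde Z$ from below. By contraction and Jensen's inequality, whenever $0\le b_i\le a_i$,

$$E\Big\|\sum b_i(1_{I_i}-p_i)\Big\|\le E\Big\|\sum b_i\zeta_i\Big\|\le G.\tag{9}$$

*Step 1: one time point.* Almost surely $\tilde Z$ jumps by $\pm a_i$ at $X_i$, so $a_*\le2G$. Since $p_i(1/2)=\delta_i$,

$$P(\zeta_i(1/2)\ne0)=2\delta_i(1-\delta_i)\in[\delta_i,2\delta_i].$$

Lemma 3(a) with $x=32p$, and then (6), give

$$T(p)\le L\big[(E|\tilde Z(1/2)|^p)^{1/p}+a_*\big],\qquad\sigma+T(1)\le LG.\tag{10}$$

*Step 2: $\Gamma_1\le LG$.* Take a chain and write $\alpha_j=a_{i_j}$ and $w_j=\delta_{i_j}$. Then $w_{j+1}\le w_j^2$ and $w_j\le1/N_{j-1}$. Call $j$ *good* if $j\ge5$ and $\alpha_j^2\ge144w_{j-1}\sigma^2$. The other $\alpha_j$ sum to at most $4a_*+L\sigma\le LG$.

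For good $j$, consider the $\nu_{i_j}\ge w_{j-1}^{-2}$ indices $l$ counted by $\nu_{i_j}$. Their $\delta_l$ sum to at most $4\sigma^2/\alpha_j^2$. Select the $\lceil8/w_{j-1}\rceil\le9/w_{j-1}$ of them with smallest $\delta_l$. The selected $\delta_l$ sum to at most $36w_{j-1}\sigma^2/\alpha_j^2\le1/4$.

Discard those already selected at earlier good stages. Their number is at most $18/w_{j-2}\le2/w_{j-1}$. We obtain disjoint sets $S_j$ such that

$$|S_j|\ge6/w_{j-1},\qquad\sum_{S_j}\delta_l\le1/4,\qquad a_l\ge\alpha_j/2\ \text{ and }\ |I_l|=\delta_l\ge w_j\quad(l\in S_j).$$

Construct nested intervals $J_4\supset J_5\supset\cdots$ in $[0,1]$, with $|J_j|=w_j$, starting from any $J_4$. Call a good stage $j$ a *success* if some $X_l$, $l\in S_j$, falls in the middle third of $J_{j-1}$. In that case take the first such $l$ and choose $J_j\subset J_{j-1}\cap I_l$, which is possible because $w_j\le w_{j-1}/3$. At all other stages take the leftmost subinterval of the required length.

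Given the earlier stages, a success has probability at least $1-e^{-2}>3/4$. Use (9) with $b_l=\alpha_j/2$ on $S_j$ and zero elsewhere, and evaluate at a point of the last interval. This gives

$$G\ge\sum_{j\text{ good}}\frac{\alpha_j}2\Big(\frac34-\frac14\Big),$$

as required.

*Step 3: $\Gamma_2\le LG$.* The terms with $m<7$ are bounded by (10). For $m\ge7$ let

$$W_m=\sum_{A_m}a_i\zeta_i,\qquad\mathcal G_m=\{j/N_m:0\le j<N_{m-1}\}.$$

The law of $(W_m(t+s))_{0\le s\le1/8}$ is the same for all $t\in[1/2,5/8]$.

An interval $I_i$ or $I_i'$, $i\in A_m$, contains at most one point of $t+\mathcal G_m$. We use standard facts on negative association (Joag-Dev and Proschan, 1983). A zero-one vector with at most one nonzero entry is negatively associated, and so is its negative. The property is preserved by independent unions and by increasing functions of disjoint sets of coordinates. It bounds a joint distribution function by the product of its marginals. So Lemma 3(b) applies with $x=2^{m-2}$, and

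$$E\max_{u\in\mathcal G_m}W_m(t+u)\ge T_{A_m}(2^m)/128-2a_{A_m}.\tag{11}$$

Let $m_1<\dots<m_k$ be the values $m\ge7$ in one residue class modulo 3 for which $A_m$ is nonempty. Put $t_0=1/2$ and $t_j=t_{j-1}+u_j$, where $u_j$ is the smallest maximizer of $W_{m_j}(t_{j-1}+u)$ over $u\in\mathcal G_{m_j}$. All the $t_j$ lie in $[1/2,5/8]$.

By the stationarity just noted, $u_j$ is independent of $W_{m_1},\dots,W_{m_{j-1}}$. Consequently $t_{j-1}$, $W_{m_j}$ and $v_j=t_k-t_j$ are mutually independent. Also $0\le v_j\le2/N_{m_j+2}$.

For fixed $t$ and $0\le v\le2/N_{m+2}$,

$$E|W_m(t+v)-W_m(t)|^2\le4v\sum_{A_m}a_i^2\le4vN_{m+1}\sigma^2\le8\sigma^2/N_m^2.$$

Condition on $t_{j-1}$ and $v_j$, and sum over the $N_{m_j-1}$ possible values of $u_j$. This gives

$$E|W_{m_j}(t_k)-W_{m_j}(t_j)|\le\sqrt8\,\sigma/N_{m_j-1}.$$

By (9) and (11),

$$G\ge E\sum_jW_{m_j}(t_k)\ge\sum_j\big[T_{A_{m_j}}(2^{m_j})/128-2a_{A_{m_j}}\big]-L\sigma.$$

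Add the three residue classes, and use Lemma 1(a), Step 2 and (10). This finishes the uniform case.

*Step 4: other distributions.* Let $R_0'$ be $R_0$ computed with $1/|J|$ in place of $C$. The uniform law on $[0,1/C]$ is admissible for both constants. Its lower bound for $C$ and its upper bound for $1/|J|$ show that $R_0(p)\le LR_0'(p)$.

Represent $X_i$ as a mixture which equals a uniform variable on $J$ when an independent Bernoulli($\kappa$) variable $\theta_i$ equals 1. Resample only the uniform variables, obtaining a copy $Z^*$ of $Z$. Then $Z-Z^*$ has the law of $\sum\theta_ia_i\zeta_i$, with the $\zeta_i$ built from the uniform law on $J$. Jensen's inequality in $\theta$ and the uniform case give $2(E\|Z\|^p)^{1/p}\ge\kappa R_0'(p)/L$. ◇

We now let the weights depend on $t$. This is the main result.

**Theorem 2** *Put $R(x)=\Gamma+T(x)$, with $\Gamma$ as in (2).*

*(a) For every admissible $(X_i,f_i)$ and all $x,p\ge1$,*

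$$P(\|Z\|>LR(x))\le e^{-x},\qquad(E\|Z\|^p)^{1/p}\le LR(p).$$

*(b) There is one admissible choice, with $X_i$ i.i.d. uniform and $f_i$ step functions, such that for all $x,p\ge1$,*

$$P(\|Z\|\ge R(x)/L)\ge e^{-Lx},\qquad(E\|Z\|^p)^{1/p}\ge R(p)/L.$$

PROOF OF (a): The indices satisfying the condition in (8) are already dealt with. Any other index lies in some $B_m$ with $m>m(i)$ and $2^m>x$. It therefore satisfies the conditions of Lemma 2(b) with $r=2^m$.

For nonempty $B_m$ choose $\tau_m$ so that

$$2^m\tau_m+\sum_{B_m}\delta_i\min(a_i,a_i^2/\tau_m)\le2Q_{B_m}(2^m).$$

Let $S$ consist of the indices under consideration that lie in $B_m$ and have $a_i\le\tau_m$. Then

$$\sigma_S\sqrt r+a_Sr\le\sigma_S^2/\tau_m+2r\tau_m\le4Q_{B_m}(2^m).$$

By Lemma 2(b), these sets together contribute at most $L\Gamma_3$, outside an event of probability $2e^{-x}$.

Collect all the indices that are left, over all $m$, into one set $F$. They have $a_i>\tau_m$, so $\mu_F\le2\Gamma_3$. By (3),

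$$\|Z_F\|\le\|H_F-EH_F\|+4\mu_F.$$

The process $H_F-EH_F$ has constant weights, so (8) applies to it. Conclude as in Theorem 1(a). ◇

PROOF OF (b): Take $C=1$ and the $X_i$ uniform on $[0,1]$, and keep the notation of the proof of Theorem 1(b). Write $\eta_i=\zeta_i(1/2)$.

We first show that for $m\ge8$ there are sign vectors $s^g\in\{-1,1\}^{B_m}$, $1\le g\le N_{m-2}$, such that

$$E\max_g\sum_{B_m}s_i^ga_i\eta_i\ge Q_{B_m}(2^m)/L.\tag{12}$$

Choose all the signs independently at random and put $x=2^{m-3}$. Condition on the $\eta_i$, and let $S=\{i\in B_m:\eta_i\ne0\}$. The sums in (12) are then i.i.d. Rademacher sums. Their expected maximum is at least $a_S/2$, as is seen by considering only two of them. Combining this with Lemma 3(b) for $d_i=1$, and with (4), shows that it is at least $q/L$, where

$$q=\inf_{\tau>0}\Big\{x\tau+\sum_S\min(a_i,a_i^2/\tau)\Big\}.$$

For $0\le z\le1$ we have $a_iz\le\min(a_i,a_i^2/\tau)+\tau z^2$. Given numbers $y_i\in[0,1]$, apply this with $z=y_i/(1+x^{-1}\sum_Sy_l^2)$ to get

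$$q\ge\frac{\sum_Sa_iy_i}{1+x^{-1}\sum_Sy_l^2}.$$

If $\sum_{B_m}\delta_i\le x$, take $y_i=1$. Otherwise take $y_i=\min(1,a_i/\tau)$, with $\tau$ chosen so that $\sum_{B_m}\delta_iy_i^2=x$. In both cases

$$\sum_{B_m}\delta_iy_i^2\le x,\qquad Q_{B_m}(x)\le2\sum_{B_m}\delta_ia_iy_i.$$

Recall that $\delta_i\le P(i\in S)\le2\delta_i$. Jensen's inequality, conditionally on $i\in S$ for each term, gives

$$Eq\ge\frac14\sum_{B_m}\delta_ia_iy_i\ge Q_{B_m}(x)/8.$$

Some deterministic choice of signs does at least as well as the average. This proves (12).

Divide $(1/2,1/2+h]$ into $N_6$ equal cells, of level 8. Divide each cell of level $m-1$ into $N_{m-2}$ equal cells of level $m$, continuing up to the last nonempty $B_m$. For $i\in B_m$, $m\ge8$, set $f_i=a_is_i^g$ on the $g$th subcell of every cell of level $m-1$, regarding the whole interval as level 7. Everywhere else, and for all other indices, set $f_i=a_i$.

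There are at most $N_{m-1}$ cells of level $m$. So the variation of $f_i$ is at most $2a_i(N_{m-1}+1)\le a_iN_m\le K_i$, and these weights are admissible.

Consider $\hat Z=\sum f_i\zeta_i$ as $h\downarrow0$. With probability tending to one, every $\zeta_i$ equals $\eta_i$ throughout $(1/2,1/2+h]$. Every combination of one sign vector from each level occurs in that interval. By (12) and bounded convergence, for small $h$,

$$E\|\hat Z\|\ge L^{-1}\sum_{m\ge8}Q_{B_m}(2^m).$$

Outside that interval $\hat Z=\tilde Z$. So monotone convergence gives $E\|\hat Z\|\ge G/2$ for small $h$, and $\hat Z(1/2)=\tilde Z(1/2)$ for every $h$. Fix such an $h$.

The terms of $\Gamma_3$ with $m<8$ are at most $L\sigma$. Hence (10) and Steps 2 and 3 above give $R(p)\le L(E\|\hat Z\|^p)^{1/p}$ for all $p\ge1$. Since $\hat Z$ is the difference of two copies of $Z$, the moment bound follows.

Finally, apply the Paley–Zygmund inequality to $\|Z\|^x$, using (a) and $R(2x)\le2R(x)$:

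$$P\Big(\|Z\|\ge\tfrac12(E\|Z\|^x)^{1/x}\Big)\ge\frac{(E\|Z\|^x)^2}{4E\|Z\|^{2x}}\ge e^{-Lx}.\qquad◇$$

Now let all the data depend on $n$, as in a triangular array, and mark this by a subscript.

**Corollary 1** *Put $x_n(\epsilon)=\sup_{\lambda>0}\{\lambda\epsilon-\Lambda_n(\lambda)\}$.*

*(a) $\|Z_n\|\to0$ in probability for every admissible array if and only if $\Gamma_n\to0$.*

*(b) $\|Z_n\|\to0$ a.s. for every admissible array, whatever the dependence between rows, if and only if*

$$\Gamma_n\to0\qquad\text{and}\qquad\sum_ne^{-x_n(\epsilon)}<\infty\quad\text{for every }\epsilon>0.$$

PROOF: Part (a) follows from Theorem 2 and Lemma 1(d).

For (b), note that $T_n(x)<\epsilon$ exactly when $x<x_n(\epsilon)$. If $\Gamma_n\to0$, Lemma 1(d) shows that $x_n(\epsilon)\to\infty$. Letting $x\uparrow x_n(\epsilon)$ in Theorem 2(a) gives, for large $n$,

$$P(\|Z_n\|>L(\Gamma_n+\epsilon))\le e^{-x_n(\epsilon)}.$$

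The Borel–Cantelli lemma proves sufficiency.

For necessity, $\Gamma_n\to0$ by (a). Take independent rows, each as in Theorem 2(b). When $x_n(\epsilon)$ is finite and large, use that theorem with $x=x_n(\epsilon)/L$, for which $T_n(x)\ge\epsilon/L$. We get $P(\|Z_n\|\ge\epsilon/L^2)\ge e^{-x_n(\epsilon)}$. The second Borel–Cantelli lemma completes the proof. ◇

Three cases show what the terms of $\Gamma$ do.

*Equal parameters.* Let $a_i=a$, $\delta_i=\delta$ and $K_i=K$, and put $\ell=\log(1/\delta)$. Chains have one element, so $\Gamma_1=a$. Solving $\Lambda(\lambda)=x$ in (5) in the dense case, and noting that $n\le\delta^{-1/4}$ in the sparse case, gives

$$\Gamma\asymp a\left\{\sqrt{n\delta\ell}+\frac{\ell}{\log(2+\ell/(n\delta))}+\min\Big(n\delta,\sqrt{n\delta\log(2+K/a)}\Big)\right\}.$$

Take $a=n^{-1/2}$. If $K=O(a)$, closeness in probability over the class is equivalent to $\delta\to0$. If $K=1$, it is equivalent to $\delta\log n\to0$, so in that case Zhou's condition on the lags cannot be relaxed.

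*Nested lags.* Let $a_i=a$, $K_i=0$ and $\delta_i=2^{-i}$. Then $\nu_i=i$, so only boundedly many indices are dense. The chain condition reads $i_{j+1}\ge4^{i_j}$. Hence $\Gamma\asymp a\log^*n$ for $n\ge3$, where $\log^*n$ is the number of successive logarithms needed to bring $n$ down to at most 1.

*Many scales.* One might expect $a_*\to0$ and $\sum a_i^2\delta_i\log(1/\delta_i)\to0$ to suffice for constant weights. They do not. For each $m=1,\dots,M$ take $k$ indices with $\delta_i=1/N_m$ and $a_i^2=N_m/(k2^mM^2)$. Then $\sum a_i^2\delta_i\log_2(1/\delta_i)=1/M$. For $k$ large, $a_*$ is as small as we please, every index is dense, and $T_{A_m}(2^m)\ge Q_{A_m}(2^m)/3=2/(3M)$. Thus $\Gamma_2\ge2/3$ for every $M$.

We close with the process that has no lag, the subject of Lemma 3 in [17].

**Corollary 2** *Let the $X_i$ be independent with arbitrary distributions, let $\|f_i\|\le a_i$, and let $f_i$ have variation at most $K_i$. Put*

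$$Z^0(t)=\sum f_i(t)[I_{[X_i<t]}-P(X_i<t)],\qquad\alpha^2=\sum a_i^2,$$

*and compute $\Gamma_3$ with all $\delta_i=1/2$. Then for $x\ge1$,*

$$P\big(\|Z^0\|>L(\alpha\sqrt x+\Gamma_3)\big)\le e^{-x}.$$

*Moreover, $\sup E\|Z^0\|\asymp\alpha+\Gamma_3$, where the supremum is over all such $X_i$ and $f_i$.*

PROOF: The proof of Theorem 2(a) uses only the independence of the intervals and $p_i\le2\delta_i$. Apply it to $I_i=(X_i,X_i+s]$ with $\delta_i=1/2$. Here $T(x)\le L\alpha\sqrt x$ and $\Gamma_1+\Gamma_2\le L\alpha$. Let $s\to\infty$ and use Fatou's lemma to get the upper bounds.

For the lower bound take the construction in Theorem 2(b) with $C=1$ and $\xi_i=-1$. Then $Z=Z^0$ for $t\le1$. For $t>1$, $Z$ is a translate of a process with no lag and constant weights, whose expected supremum is at most $L\alpha$. So $\Gamma_3\le L(E\|Z^0\|+\alpha)$. Khintchine's inequality gives $\alpha\le LE|Z^0(1/2)|$. ◇
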